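\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\avv}[1]{\left\langle\!\left\langle #1\right\rangle\!\right\rangle}
\newcommand{\dv}{\operatorname{div}}
\begin{document}
\title[A gap between local and nonlocal optimal control]{A gap between local and nonlocal optimal control in the coefficient of the $p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control in the diffusion coefficient of the nonlocal $p$-Laplacian. Each bond carries the arithmetic mean of the coefficient at its ends, the kernel is a rescaled radial profile, and the integral of the coefficient is prescribed. As the horizon tends to zero, convergence to the local problem is known for control in the source and for the minimization of the compliance. We prove that it fails for more general costs, in every dimension $N\geq2$, for every $p\neq2$, every profile and all bounds $0<h_{\min}<h_{\max}$ on the coefficient. There is a problem with three smooth sources whose nonlocal optimal values stay a fixed distance below the local infimum, and hence below the minimum of its relaxation by homogenization. The cost is a signed combination of compliances, plus a gradient tracking term if $p>2$. Tracking the three states also produces a gap when $p<2$, and when $p>2$ and $h_{\max}/h_{\min}$ is close to $1$. If $p$ and $h_{\max}/h_{\min}$ are both close to $1$, one source is enough.
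\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Nonlocal diffusion models replace the gradient by differences between points whose distance is less than a parameter $\delta$, the \textit{horizon}. In optimal control they have a notable advantage. Local problems with the control in the coefficient often have no solution \cite{Murat}, whereas their nonlocal versions with sufficiently singular kernels do \cite{AM1,AMR}. It is therefore natural to use the nonlocal problem as an approximation of the local one.

Mu\~{n}oz \cite{Munoz} justified this procedure for the $p$-Laplacian and a wide class of integral costs when the control is the source. He also pointed to the diffusion coefficient of his model as another possible control. The purpose of this article is to show that, for this second control and $p\neq2$, the approximation fails. A coefficient that oscillates at the scale of the horizon can behave in the limit like a material that no classical mixture of the same ingredients, with the same mean, reproduces. The optimization takes advantage of such materials.

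\subsection{Hypotheses}

Throughout, $N\geq2$, $1<p<\infty$, $p'=p/(p-1)$, and $\Omega\subset\R^N$ is a bounded Lipschitz domain with $\delta$-neighbourhood $\Omega_\delta$. We write
\[
\kappa=p-2,\qquad J(\xi)=|\xi|^{p-2}\xi
\]
for scalar or vector $\xi$. The canonical basis is $\e_1,\dots,\e_N$, and ``the plane'' means the span of $\e_1,\e_2$.

The kernels are $k_\delta(r)=\delta^{-N}k(r/\delta)$. The \textit{profile} $k\geq0$ vanishes for $r\geq1$, and $d\mu=k(|z|)\,dz$ is a finite measure, normalized by
\begin{equation}\label{norm}
\int|\xi\cdot\omega|^p\,d\mu(z)=|\xi|^p,\qquad \omega=z/|z|.
\end{equation}
Nothing else is required of $k$. In particular, the fractional profiles $k(r)=Cr^{(1-s)p-N}$ on $(0,1)$, with $0<s<1$, are allowed.

Given $0<h_{\min}<\theta<h_{\max}$, the set of controls is
\[
\mathcal H=\Big\{h:\ h_{\min}\leq h\leq h_{\max}\text{ in }\Omega,\ \ h=0\text{ outside }\Omega,\ \ \int_\Omega h\,dx=\theta|\Omega|\Big\}.
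\]
We call $h_{\max}/h_{\min}$ the \textit{contrast} and $\lambda=(\theta-h_{\min})/(h_{\max}-h_{\min})$ the \textit{volume fraction}. All results and proofs remain valid with the constraint $\int_\Omega h\leq\theta|\Omega|$.

\subsection{Formulation of the problems}

\subsubsection{Nonlocal optimal control in the coefficient}

The operator of \cite{Munoz} is
\[
B_h(u,w)=\int_{\Omega_\delta}\int_{\Omega_\delta}\frac{h(x)+h(x')}2\,k_\delta(|x'-x|)\,\frac{J(u(x')-u(x))\,(w(x')-w(x))}{|x'-x|^p}\,dx'dx .
\]
By symmetry it can be written as
\[
B_h(u,w)=\int_\Omega h\int J(D_\delta u)\,D_\delta w\,d\mu\,dx,\qquad D_\delta u(x,z)=\frac{u(x+\delta z)-u(x)}{\delta|z|}.
\]
We write $B_1$ when $h$ is the indicator of $\Omega$. The space $X_0$ consists of the $w\in L^p(\R^N)$ that vanish outside $\Omega$ and have $B_1(w,w)<\infty$. The state for a source $g\in L^{p'}(\Omega)$ and a Lipschitz boundary datum $\bar u$ is the solution of
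\begin{equation}\label{state}
u\in\bar u+X_0,\qquad B_h(u,w)=\int_\Omega gw\,dx\quad\text{for all }w\in X_0 .
\end{equation}
Given sources $g^0,\dots,g^{L-1}$, let $u^0,\dots,u^{L-1}$ be their states with zero boundary datum. The problem $(\mathcal P^\delta)$ is
\begin{equation}\label{cost}
m^\delta=\inf_{h\in\mathcal H}\Big\{\int_\Omega G(x,u^0,\dots,u^{L-1})\,dx+\gamma B_1(u^0-u_d,u^0-u_d)\Big\},
\end{equation}
where $G$ is uniformly Lipschitz in the states, $\gamma\geq0$, and $u_d$ is a given function.

\subsubsection{Local optimal control in the coefficient}

The problem $(\mathcal P^{loc})$ is obtained on replacing $X_0$ by $W_0^{1,p}(\Omega)$ and $B_h$ by
\[
b_h(u,w)=\int_\Omega h\,J(\nabla u)\cdot\nabla w\,dx .
\]
Its infimum, $m^{loc}$, is also the minimum of its relaxation by homogenization. The question is whether $m^\delta\to m^{loc}$.

For control in the source, convergence theorems are given in \cite{DG,Munoz,CS}. For control in the coefficient, the convergence theorems known to us concern costs of compliance type. They are due to Andr\'es and Mu\~noz \cite{AM1,AM2}, to Andr\'es, Mu\~noz and Rosado \cite{AMR} for the $p$-Laplacian, and to Evgrafov, Bellido and Schytt \cite{EB,SE}. More recent results are those of Mengesha, Salgado and Siktar \cite{MSS} and of Evgrafov \cite{Evg}. The variational structure of the compliance allows these works to avoid homogenization. It is observed in \cite{EB} that a local cost which is not lower semicontinuous cannot be a $\Gamma$-limit. That obstruction concerns existence of minimizers and says nothing about optimal values. The one found here separates the values, and it occurs even when the local problem has a classical solution.

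Several of our tools are known. Homogenization at the scale of the horizon is developed in \cite{AABPT,Brusca}; we prove the case we need by Tartar's oscillating test functions \cite{Tartar}. Expansions at small contrast go back to \cite{Tartar,SPC}. The local character of the $G$-closure is due to Tartar and to Dal Maso and Kohn, and in the nonlinear case to \cite{Raitums,BB}. Gradient tracking in optimal design was studied in \cite{Tartar2}.

\subsection{Results and organization}

The main result is Theorem \ref{Tmain} in Section \ref{S5}. For every $p\neq2$ and all data satisfying the hypotheses above, it gives three smooth sources and a linear $G$ such that
\[
\limsup_{\delta\to0}m^\delta<m^{loc}.
\]
Here $\gamma=0$ if $p<2$, and $\gamma>0$ if $p>2$. The same theorem gives a gap for an energy cost with three linear boundary data, whose local version is solved by the constant design.

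Section \ref{S6} treats the tracking of states, with $\gamma=0$. We find problems with $m^\delta\to0<m^{loc}$. Three sources suffice for $p<2$ at any contrast, and for $p>2$ at small contrast (Theorem \ref{Ttrack}). One source suffices for $p$ close to $1$ at small contrast (Theorem \ref{Tone}). The thresholds may depend on the profile and on the volume fraction.

The mechanism is simplest for $p<2$. Let $\xi^\pm=(1/\sqrt p,\pm1/\sqrt{p'},0,\dots,0)$. We show that the effective energy $W$ of every classical composite with mean $\theta$ satisfies
\begin{equation}\label{bound}
W(\xi^+)+W(\xi^-)\leq\theta+W(\e_1).
\end{equation}
This is a consequence of the two-point inequality of Bonami and Beckner. For laminates of small amplitude with normal $\e_1$ it is an equality to second order. The first nonlocal correction to such a laminate has the wrong sign, whatever the profile, and so it violates \eqref{bound}.

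Section \ref{S2} collects preliminary results. Section \ref{S3} computes the limit of nonlocal laminates, and Section \ref{S4} proves the bounds for local designs. We make no claim for $p=2$, where our obstruction vanishes, nor for kernels that are not rescalings of one profile, nor for problems without a constraint on $\int_\Omega h$.

\section{Preliminary results}\label{S2}

\subsection{Preliminaries}\label{S21}

\begin{enumerate}
\item Let $\delta\to0$, and let $w_\delta\in X_0$ be bounded in $L^p$ with $B_1(w_\delta,w_\delta)$ bounded. By \cite[Theorem 1.2]{Ponce}, applied in a large ball, a subsequence converges in $L^p$ to some $w\in W^{1,p}_0(\Omega)$. Moreover $D_\delta w_\delta\rightharpoonup\nabla w\cdot\omega$ in $L^p(dx\,d\mu)$. By contradiction, $\|w\|_p^p\leq CB_1(w,w)$ on $X_0$, uniformly for small $\delta$. For such $\delta$, \eqref{state} has a unique solution, the minimizer of $B_h(u,u)-p\int_\Omega gu$.

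\item Every sequence in $\mathcal H$ has a subsequence $h_j$ with the following properties \cite[Chapters 20 and 21]{DM}. It converges weakly$^*$ to some $\vartheta$. On every open $O\subset\Omega$, the functionals $\int_Oh_j|\nabla u|^p$ $\Gamma$-converge in $L^p$ to $\int_OW(x,\nabla u)$. The function $W(x,\cdot)$ is convex and lies between $h_{\min}|\cdot|^p$ and $h_{\max}|\cdot|^p$. Recovery sequences can be chosen with the boundary values of their limit.

\item For $E,E'\in\R^N$,
\begin{equation}\label{convex}
|E'|^p-|E|^p-pJ(E)\cdot(E'-E)\ \asymp\ (|E|+|E'|)^{p-2}|E'-E|^2 ,
\end{equation}
with constants depending on $p$. For $1<p\leq2$ and $s,t\in\R$, the two-point inequality \cite{Bonami,Beckner} is
\begin{equation}\label{twopoint}
\big(s^2+(p-1)t^2\big)^{p/2}\leq\tfrac12\big(|s+t|^p+|s-t|^p\big).
\end{equation}

\item For $\ell>0$ and $i=1,2$, define the \textit{sawtooth functions}
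\[
f_i(x)=\min\{\operatorname{dist}(x_i,2\ell\mathbb Z),\ \operatorname{dist}(x,\R^N\setminus\Omega)\}.
\]
They are $1$-Lipschitz and vanish outside $\Omega$. For $v$ in the plane put $v\cdot f=v_1f_1+v_2f_2$. The layer $S=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\leq\ell\}$ has measure tending to $0$ with $\ell$. Up to a null set, $\Omega\setminus S$ is a finite union of disjoint open sets, on each of which
\begin{equation}\label{saw}
\nabla(v\cdot f)=Rv\quad\text{for all $v$ in the plane}.
\end{equation}
Here $R$ is a \textit{reflection}, by which we mean a diagonal matrix with entries $\pm1$.
\end{enumerate}

\subsection{Classical composites}

A \textit{composite} is a $\mathbb Z^N$-periodic measurable function $a$ with values in $[h_{\min},h_{\max}]$. With $\av{\cdot}$ denoting the mean over a period, its effective energy is
\[
W_a(\xi)=\min_{\varphi\ \text{periodic}}\av{a|\xi+\nabla\varphi|^p}.
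\]
The \textit{corrector} is $F=\nabla\varphi$ for a minimizer $\varphi$. The function $W_a$ is convex, $p$-homogeneous and $C^1$, and $\nabla W_a(\xi)=p\av{aJ(\xi+F)}$. We include a proof of the following known fact \cite{Raitums,BB}.

\begin{lemma}\label{Lloc}
Let $\vartheta,W$ be as in item (2) above. For a.e. $x_0\in\Omega$, the function $W(x_0,\cdot)$ is $C^1$, and there are composites $a_n$ with $\av{a_n}\to\vartheta(x_0)$, $W_{a_n}\to W(x_0,\cdot)$ and $\nabla W_{a_n}\to\nabla W(x_0,\cdot)$ pointwise.
\end{lemma}

\begin{proof}
Let $Q\subset\Omega$ be a cube with sides parallel to the axes. By item (2), the effective energy of the rescaled periodic extension of $h_j|_Q$ converges to
\[
W_Q(\xi)=\min_{\varphi\ Q\text{-periodic}}\frac1{|Q|}\int_QW(x,\xi+\nabla\varphi)\,dx .
\]
For $\xi$ in a countable dense set, choose a measurable subgradient $\zeta_\xi(x)\in\partial W(x,\xi)$. Let $x_0$ be a Lebesgue point of $\vartheta$, of every $W(\cdot,\xi)$ and of every $\zeta_\xi$. Since $\int_Q\nabla\varphi=0$, the minimizer $\varphi$ satisfies
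\[
0\geq W_Q(\xi)-\frac1{|Q|}\int_QW(x,\xi)\,dx\geq\frac1{|Q|}\int_Q(\zeta_\xi(x)-\zeta_\xi(x_0))\cdot\nabla\varphi\,dx .
\]
The mean of $|\nabla\varphi|^p$ is bounded, so the last term tends to $0$ as $Q$ shrinks to its centre $x_0$. A diagonal argument gives $a_n$, and by convexity $W_{a_n}\to W(x_0,\cdot)$ locally uniformly.

Using the corrector of $\xi$ as a competitor at $\xi\pm v$ gives
\[
W_a(\xi+v)+W_a(\xi-v)-2W_a(\xi)\leq C|v|^{\min(p,2)}
\]
for bounded $\xi,v$, uniformly in $a$. This passes to the limit, so $W(x_0,\cdot)$ is $C^1$. Convexity then gives the convergence of the gradients.
\end{proof}

\section{$G$-convergence of the state equation for nonlocal laminates}\label{S3}

Fix a frequency $\eta\in(0,1]$ and an amplitude $\tau>0$ with $\theta(1\pm\tau)\in[h_{\min},h_{\max}]$. Define
\[
a_*(y)=\theta(1+\tau\cos\eta y),\qquad h_\delta(x)=a_*(x_1/\delta+y_\delta)\quad(x\in\Omega).
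\]
The phase $y_\delta$ is chosen so that $h_\delta\in\mathcal H$. This is possible because $\int_\Omega\cos\eta(x_1/\delta+y)\,dx$ is continuous in $y$ and has zero mean.

For a $2\pi/\eta$-periodic function $\varphi$ of one variable, put
\[
D\varphi(y,z)=\frac{\varphi(y+z_1)-\varphi(y)}{|z|}.
\]
Let $\avv{\cdot}$ denote the mean in $y$ followed by integration against $\mu$. The effective energy of the laminate is
\begin{equation}\label{cell}
W_*(\xi)=\min_{\varphi\in L^p}\avv{a_*\,|\xi\cdot\omega+D\varphi|^p}.
\end{equation}
To see that the minimum exists, consider convolution with the law of $z_1$ under the normalized measure $\mu$. It is a compact operator on $L^p$ of the circle that fixes only the constants. The Fredholm alternative gives $\|\varphi-\av\varphi\|_p^p\leq C\avv{|D\varphi|^p}$, and the direct method applies.

The mean of $\xi\cdot\omega+D\varphi$ in $y$ is $\xi\cdot\omega$. Hence $W_*$ is strictly convex and lies between $h_{\min}|\cdot|^p$ and $\theta|\cdot|^p$. It is $p$-homogeneous and even, and by the symmetry of $\mu$ it is invariant under reflections. Freezing the minimizer gives a differentiable function that touches $W_*$ from above at $\xi$. Thus $W_*$ is $C^1$, and
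\[
\tfrac1p\nabla W_*(\xi)=\avv{\Sigma\,\omega},\qquad \Sigma=a_*J(\xi\cdot\omega+D\varphi).
\]

\begin{theorem}[$G$-convergence]\label{TG}
Let $g\in L^{p'}(\Omega)$, let $\bar u$ be linear (possibly zero), and let $u_\delta$ solve \eqref{state} with $h=h_\delta$. Then $u_\delta$ converges in $L^p(\Omega)$ to the minimizer $u$ of $\int_\Omega(W_*(\nabla u)-pgu)\,dx$ in $\bar u+W_0^{1,p}(\Omega)$. Moreover,
\[
B_{h_\delta}(u_\delta,u_\delta)\to\int_\Omega W_*(\nabla u)\,dx .
\]
\end{theorem}

\begin{proof}
The energies are bounded. Along a subsequence, $u_\delta\to u\in\bar u+W_0^{1,p}$ in $L^p$, and $\sigma_\delta=h_\delta J(D_\delta u_\delta)\rightharpoonup\sigma$ in $L^{p'}(dx\,d\mu)$. Smooth test functions show that $j=\int\sigma\omega\,d\mu$ satisfies $-\dv j=g$.

Fix $\xi$, let $\varphi$ minimize \eqref{cell}, and set
\[
v_\delta=\xi\cdot x+\delta\varphi(x_1/\delta+y_\delta),\qquad \Sigma_\delta=h_\delta J(D_\delta v_\delta).
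\]
Then $v_\delta\to\xi\cdot x$ in $L^p_{loc}$, and $\Sigma_\delta$ converges weakly to the mean of $\Sigma$ in $y$. Moreover, $\iint\Sigma_\delta D_\delta w\,d\mu\,dx=0$ for every $w\in X_0$ supported at distance more than $\delta$ from $\partial\Omega$. This is the Euler equation of \eqref{cell}, tested with the function obtained by integrating $w$ in $x_2,\dots,x_N$, rescaling and periodizing.

Let $0\leq\chi\in C_c^\infty(\Omega)$, and test both equations with $w=\chi(u_\delta-v_\delta)$. We have
\[
D_\delta w=\chi D_\delta(u_\delta-v_\delta)+(u_\delta-v_\delta)(x+\delta z)\,D_\delta\chi ,
\]
and the last term converges strongly to $(u-\xi\cdot x)\nabla\chi\cdot\omega$. With $j_\xi=\nabla W_*(\xi)/p$, monotonicity gives
\begin{align*}
0&\leq\lim_{\delta\to0}\iint\chi\,(\sigma_\delta-\Sigma_\delta)\,D_\delta(u_\delta-v_\delta)\,d\mu\,dx\\
&=\int_\Omega(u-\xi\cdot x)\big(g\chi-(j-j_\xi)\cdot\nabla\chi\big)\,dx=\int_\Omega\chi\,(j-j_\xi)\cdot(\nabla u-\xi)\,dx .
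\end{align*}
Hence, almost everywhere, $(j-j_\xi)\cdot(\nabla u-\xi)\geq0$ for all $\xi$. Letting $\xi$ approach $\nabla u(x)$ from every direction gives $j=\nabla W_*(\nabla u)/p$. This identifies $u$, so the whole family converges. Finally,
\[
B_{h_\delta}(u_\delta,u_\delta)=B_{h_\delta}(u_\delta,\bar u)+\int_\Omega g(u_\delta-\bar u)\ \longrightarrow\ \int_\Omega j\cdot\nabla u=\int_\Omega W_*(\nabla u).\qedhere
\]
\end{proof}

We now expand $W_*$ in the amplitude. For a unit vector $\xi$, put
\[
P=\xi\cdot\omega,\qquad \mathsf c=\cos\frac{\eta z_1}2,\qquad \mathsf d=\frac{2\sin(\eta z_1/2)}{\eta|z|},
\]
and
\[
A_1(\xi)=\int J(P)\,\mathsf c\,\mathsf d\,d\mu,\qquad A_2(\xi)=(p-1)\int|P|^{p-2}\mathsf d^2\,d\mu,\qquad q(\xi)=\frac{A_1(\xi)^2}{A_2(\xi)}.
\]
Since $p>1$ and $|\mathsf d|\leq1$, we have $0<A_2<\infty$. By symmetry, $q$ is invariant under reflections and $q(\e_2)=0$.

\begin{lemma}\label{Lexp}
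Let $|\xi|=1$ and $w(\xi)=\theta\big(1-\frac p4\tau^2q(\xi)\big)$. As $\tau\to0$:
\begin{enumerate}
\item the function $\varphi_\xi(y)=-\tau\frac{A_1}{\eta A_2}\sin\eta y$ has energy $w(\xi)+o(\tau^2)$ in \eqref{cell};
\item $W_*(E)\geq w(\xi)+p\theta\,\xi\cdot(E-\xi)-o(\tau^2)$, uniformly in $E\in\R^N$.
\end{enumerate}
In particular, $W_*(\xi)=w(\xi)+o(\tau^2)$. The remainders divided by $\theta$ do not depend on $\theta$.
\end{lemma}

\begin{proof}
By homogeneity take $\theta=1$. The change of variables $(y,z)\mapsto(y+z_1,-z)$ allows us to replace $a_*$ in \eqref{cell} by
\[
H=1+\tau\Theta\mathsf c,\qquad \Theta=\cos\eta(y+z_1/2).
\]
The means of $\Theta$ and $\Theta^2$ in $y$ are $0$ and $1/2$. With $s=A_1/A_2$ we have $D\varphi_\xi=-\tau s\Theta\mathsf d$. By \eqref{convex}, the first-order Taylor remainder of $|P-\tau s\Theta\mathsf d|^p$ is at most $C\tau^2(1+|P|^{p-2})$. Dominated convergence gives
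\[
\avv{H|P-\tau s\Theta\mathsf d|^p}=1-\tfrac p2\tau^2sA_1+\tfrac p4\tau^2s^2A_2+o(\tau^2),
\]
which is (1).

For (2), let $\iota>0$ be small, and define $A_2^\iota$ like $A_2$ but integrating only over $\{|P|>\iota\}$. Put
\[
\zeta=(p-1)\frac{A_1}{A_2^\iota}\,\frac{\mathsf d}P\,\mathbf 1_{\{|P|>\iota\}},\qquad \sigma=J(P)\big(1+\tau\Theta(\mathsf c-\zeta)\big).
\]
For periodic $\varphi$, the mean in $y$ of $D\varphi$ is zero, and that of $\Theta D\varphi$ is $\eta\,\mathsf d\av{\varphi\sin\eta y}$. Since $\int J(P)\zeta\mathsf d\,d\mu=A_1$, it follows that $\avv{\sigma D\varphi}=0$. Differentiating \eqref{norm} gives $\avv{\sigma\omega}=\xi$. By Young's inequality,
\[
W_*(E)\geq p\,\xi\cdot E-(p-1)\avv{H^{1-p'}|\sigma|^{p'}}.
\]
Since $\zeta$ is bounded,
\[
\avv{H^{1-p'}|\sigma|^{p'}}=\avv{|P|^pH\Big|1-\frac{\tau\Theta\zeta}H\Big|^{p'}}=1+\frac{p'(p'-1)}4\tau^2\int|P|^p\zeta^2d\mu+O_\iota(\tau^3).
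\]
The last integral equals $(p-1)A_1^2/A_2^\iota$. Let $\tau\to0$ and then $\iota\to0$.
\end{proof}

The local counterpart of $q$ is
\[
q_0(t)=\frac{t^2}{1+\kappa t^2},\qquad t=\xi_1 .
\]
The next lemma shows that the first correction to $q_0$ depends on the profile only through a positive factor.

\begin{lemma}\label{Leta}
Let $\varrho=\dfrac{\eta^2}{12(N+p)}\dfrac{\int|z|^2d\mu}{\int d\mu}$. For $|\xi|=1$ and $t=\xi_1$, as $\eta\to0$,
\[
q(\xi)=q_0(t)\big(1-\varrho\,\rho(t^2)\big)+O(\eta^4),\qquad \rho(T)=9+\frac{\kappa T\,(1+(3\kappa+2)T)}{1+\kappa T}.
\]
\end{lemma}

\begin{proof}
We have
\[
\mathsf c\,\mathsf d=\omega_1-\tfrac16\eta^2|z|^2\omega_1^3+O(\eta^4),\qquad \mathsf d^2=\omega_1^2-\tfrac1{12}\eta^2|z|^2\omega_1^4+O(\eta^4).
\]
To compute the angular moments, let $Z$ be a standard Gaussian vector. Write $U=\xi\cdot Z$ and $Z_1=tU+\sqrt{1-t^2}\,V$, with $U,V$ independent standard Gaussians. The identity $\mathbb E|U|^{\nu+2}=(\nu+1)\mathbb E|U|^\nu$, for $\nu>-1$, shows that the four expectations
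\[
\mathbb E\,J(U)Z_1,\quad\mathbb E\,J(U)Z_1^3,\quad(p-1)\mathbb E\,|U|^{p-2}Z_1^2,\quad(p-1)\mathbb E\,|U|^{p-2}Z_1^4,
\]
divided by $\mathbb E|U|^p$, are respectively
\[
t,\qquad t(3+\kappa t^2),\qquad 1+\kappa t^2,\qquad 3+6\kappa t^2+\kappa(\kappa-2)t^4 .
\]
Passing to the sphere divides the second and the fourth by $\mathbb E|Z|^{p+2}/\mathbb E|Z|^p=N+p$. Therefore
\begin{align*}
A_1&=t\big(1-2\varrho(3+\kappa t^2)\big)+O(\eta^4),\\
A_2&=1+\kappa t^2-\varrho\big(3+6\kappa t^2+\kappa(\kappa-2)t^4\big)+O(\eta^4).
\end{align*}
Expanding $A_1^2/A_2$ gives the result.
\end{proof}

\section{Bounds for local designs}\label{S4}

For a unit vector $\xi$, write $M(\xi)=J'(\xi)=I+\kappa\,\xi\otimes\xi$. From now on, sums in $l$ that contain $c_l$ run over $l=1,2$.

\begin{lemma}\label{Lkey}
Let $p\neq2$. There are a frequency $\eta$, unit vectors $\xi^0,\xi^1,\xi^2$ in the plane, numbers $s_1,s_2\in\R$ and $c_1,c_2>0$ with $K=c_1+c_2-1>0$, and $\gamma_0\geq0$, such that
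\begin{gather}
\sum c_l|\xi^l+s_lF|^p-|\xi^0+F|^p-\gamma_0|F|^p\leq K\quad\text{for all }F\in\R^N,\label{key1}\\
\sum c_ls_l\xi^l=\xi^0,\qquad\sum c_l|s_l|^p<1+\gamma_0,\label{key2}\\
\Delta:=q(\xi^0)-\sum c_l\,q(\xi^l)>0 .\label{key3}
\end{gather}
If $p<2$, one can take $\xi^0=\e_1$, $\xi^1=\xi^+$, $\xi^2=\xi^-$, $c_l=1$, $s_l=\sqrt p/2$ and $\gamma_0=0$.
\end{lemma}

\begin{proof}
\textit{Case $p<2$.} Let $r=|\e_1+F|$, so that $|F|^2=r^2-1-2F_1$ and $F_1\leq r-1$. The average of the two numbers $|\xi^\pm+\frac{\sqrt p}2F|^2$ is
\begin{align*}
1+F_1+\frac p4|F|^2&=1+\Big(1-\frac p2\Big)F_1+\frac p4(r^2-1)\\
&\leq\Big(\frac{r+1}2\Big)^2+(p-1)\Big(\frac{r-1}2\Big)^2 .
\end{align*}
The concavity of $x\mapsto x^{p/2}$ and \eqref{twopoint} give
\[
\Big|\xi^++\frac{\sqrt p}2F\Big|^p+\Big|\xi^-+\frac{\sqrt p}2F\Big|^p\leq1+|\e_1+F|^p ,
\]
which is \eqref{key1}. The identity in \eqref{key2} is immediate. The inequality there reads $2(p/4)^{p/2}<1$. It holds because the logarithm of the left side is strictly convex in $p$ and vanishes at $p=1$ and $p=2$.

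Finally, $q_0(1)=2q_0(1/\sqrt p)=1/(p-1)$, while $\rho(1)=9+3\kappa$ and $\rho(1/p)=9+2\kappa/p$. By Lemma \ref{Leta},
\[
\Delta=\frac{(2-p)(3p-2)}{p(p-1)}\,\varrho+O(\eta^4),
\]
and this is positive for small $\eta$.

\textit{Case $p>2$.} Let $\xi^0$ and $\xi^1$ be the unit vectors along $\e_1+(p-1)\e_2$ and $\e_1+\e_2$. Their first components satisfy $0<t_0<t_1$. Let $\xi^2=\e_2$.

Since $\kappa>0$, the function $\rho$ is strictly increasing. By Lemma \ref{Leta} we can fix $\eta$, and then $c_1$, with
\[
\frac{q_0(t_0)}{q_0(t_1)}<c_1<\frac{q(\xi^0)}{q(\xi^1)} .
\]
As $q(\e_2)=0$, \eqref{key3} holds for any $c_2$. Set $s_1=t_0/(c_1t_1)$. Then
\[
c_1s_1^2<\varpi:=\frac{1+\kappa t_0^2}{1+\kappa t_1^2}<1 .
\]
Both $M(\xi^0)\e_1$ and $M(\xi^1)\e_1$ are parallel to $p\e_1+\kappa\e_2$, so $M(\xi^0)-\varpi M(\xi^1)$ annihilates $\e_1$. Taking the trace on the plane, its eigenvalue on $\e_2$ is $p(1-\varpi)$. Its other eigenvalues equal $1-\varpi$. Hence $M(\xi^0)-c_1s_1^2M(\xi^1)$ is positive definite.

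The vector $\xi^0-c_1s_1\xi^1$ is a multiple of $\e_2$, so the identity in \eqref{key2} fixes the product $c_2s_2$. Take $c_2\geq1$ so large that $M(\xi^0)-\sum c_ls_l^2M(\xi^l)$ is still positive definite. Then $\sum c_l|\xi^l+s_lF|^p-|\xi^0+F|^p$ has a local maximum, equal to $K$, at $F=0$. It grows at most like $|F|^p$, so \eqref{key1} and \eqref{key2} hold for large $\gamma_0$.
\end{proof}

\begin{corollary}\label{Cbound}
Let $p\neq2$. Every composite $a$ satisfies
\begin{equation}\label{locb}
\sum c_lW_a(\xi^l)-W_a(\xi^0)\leq K\av a+\gamma_0\av{a|F|^p},
\end{equation}
where $F$ is the corrector of $\xi^0$. On the other hand,
\begin{equation}\label{nonb}
\sum c_lW_*(\xi^l)-W_*(\xi^0)=K\theta+\tfrac p4\theta\Delta\tau^2+o(\tau^2).
\end{equation}
In particular, for $p<2$ the bound \eqref{bound} holds for all composites with mean $\theta$, at any contrast, and $W_*$ violates it for small $\tau$.
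\end{corollary}

\begin{proof}
Use $s_lF$ as a competitor for $\xi^l$ and apply \eqref{key1}. Formula \eqref{nonb} follows from Lemma \ref{Lexp}.
\end{proof}

The next lemma is needed only in Section \ref{S6}.

\begin{lemma}\label{Lweak}
Let $h_{\min}=1$ and $h_{\max}=1+\varepsilon$, with $\varepsilon$ small in terms of $N$ and $p$. Let $a$ be a composite, $|\xi|=1$, and let $F$ be the corrector of $\xi$.
\begin{enumerate}
\item If $p>2$, then $\av{|F|^p}\leq C(N,p)\,\varepsilon^{\min(p,4)}$.
\item If $p<2$ and $v$ is a unit vector orthogonal to $\xi$, then
\begin{equation}\label{single}
W_a(\xi)+\sqrt{p-1}\,\nabla W_a(\xi)\cdot v\leq\av a+\varepsilon^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bar a=\av a$ and $M=M(\xi)$. Let $\widetilde F$ be the gradient of a periodic function for which $\widetilde\sigma=a\xi+\bar aM\widetilde F$ is divergence free. Denote by $a_m$ the Fourier coefficients of $a$. For $m\neq0$ put $n=m/|m|$ and $t=n\cdot\xi$. The coefficients of $\widetilde F$ are
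\[
\widetilde F_m=-\frac{a_m\,t\,n}{\bar a(1+\kappa t^2)} .
\]
By the multiplier theorem, $\|\widetilde F\|_\nu\leq C_\nu\varepsilon$ for every $\nu<\infty$. Put $E=\xi+F$ and $\widetilde E=\xi+\widetilde F$. Taylor's formula and Parseval's identity give
\begin{equation}\label{en}
\av{a|\widetilde E|^p}=\bar a-\frac p2\sum_{m\neq0}|a_m|^2q_0(t)+O(\varepsilon^3).
\end{equation}

Since $\av{\widetilde\sigma\cdot E}=\av{\widetilde\sigma\cdot\widetilde E}$, Young's inequality yields
\begin{equation}\label{gap}
0\leq\av{a|\widetilde E|^p}-W_a(\xi)\leq\av{a|\widetilde E|^p+(p-1)a^{1-p'}|\widetilde\sigma|^{p'}-p\,\widetilde\sigma\cdot\widetilde E}\leq C\varepsilon^4 .
\end{equation}
For the last step, note that where $|\widetilde F|$ is small the integrand is at most
\[
C|\widetilde\sigma-aJ(\widetilde E)|^2\leq C\big(\varepsilon^2|\widetilde F|^2+|\widetilde F|^4\big).
\]
Elsewhere it is at most $C|\widetilde F|^{\max(p,p',4)}$.

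Let $r=|F-\widetilde F|$. The Euler equation for $F$, together with \eqref{convex} and \eqref{gap}, gives
\begin{equation}\label{close}
\av{(|E|+|\widetilde E|)^{p-2}r^2}\leq C\varepsilon^4 .
\end{equation}
For $p>2$ this implies $\av{r^p}\leq C\varepsilon^4$, and (1) follows.

Now let $p<2$. Put $\Phi(F)=a(J(\xi+F)-\xi)-\bar aMF$, so that $\nabla W_a(\xi)=p\bar a\xi+p\av{\Phi(F)}$. We have $|\Phi(F)|\leq C|F|$ everywhere, and $|\Phi'(F)|\leq C(\varepsilon+|F|)$ for $|F|\leq1/2$. We claim that
\[
\av{|\Phi(F)-\Phi(\widetilde F)|}\leq C\varepsilon^3 .
\]
There are three regions.
\begin{itemize}
\item Where $|\widetilde F|\leq1/4$ and $r\leq1/4$, the difference is at most $C(\varepsilon+|\widetilde F|+r)r$. By \eqref{close}, the integral of $r^2$ over this set is $O(\varepsilon^4)$.
\item Where $|\widetilde F|\leq1/4<r$, the difference is at most $Cr^p$, whose integral is $O(\varepsilon^4)$ by \eqref{close}.
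\item The set $\{|\widetilde F|>1/4\}$ has measure $O(\varepsilon^\nu)$ for every $\nu$, and $F,\widetilde F$ are bounded in $L^p$. H\"older's inequality applies.
\end{itemize}
This proves the claim. Since
\[
\Phi(\widetilde F)\cdot v=(a-\bar a)\,\widetilde F\cdot v+a\kappa(\xi\cdot\widetilde F)(v\cdot\widetilde F)+O(|\widetilde F|^3),
\]
we obtain
\[
\nabla W_a(\xi)\cdot v=-p\sum_{m\neq0}|a_m|^2\frac{t\,(n\cdot v)}{(1+\kappa t^2)^2}+O(\varepsilon^3).
\]
Now $2\sqrt{p-1}\,|t\,(n\cdot v)|\leq(p-1)t^2+1-t^2=1+\kappa t^2$, and $(1+\kappa t^2)^{-1}\leq1+q_0(t)$. Together with \eqref{en} and \eqref{gap}, this gives
\[
\sqrt{p-1}\,\nabla W_a(\xi)\cdot v\leq\frac p2\av{(a-\bar a)^2}+\bar a-W_a(\xi)+O(\varepsilon^3).
\]
The variance of $a$ is at most $\varepsilon^2/4$, and \eqref{single} follows.
\end{proof}

\section{The gap between the optimal control problems}\label{S5}

\begin{theorem}\label{Tmain}
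Let $p\neq2$, and let $\Omega$, $k$ and $h_{\min}<\theta<h_{\max}$ be any data satisfying the hypotheses of Section \ref{S1}. Take the constants of Lemma \ref{Lkey} and put $\gamma=h_{\max}\gamma_0$, so that $\gamma=0$ if $p<2$.
\begin{enumerate}
\item Let $u^l$ be the state with zero source and boundary datum $\bar u^l=\xi^l\cdot x$, for $l=0,1,2$. Consider the cost
\[
\mathcal J^\delta(h)=B_h(u^0,u^0)-\sum c_lB_h(u^l,u^l)+\gamma B_1(u^0-\bar u^0,u^0-\bar u^0)
\]
and its local version $\mathcal J^{loc}$. The constant design $h=\theta$ minimizes $\mathcal J^{loc}$ in $\mathcal H$, with value $-K\theta|\Omega|$, but
\[
\limsup_{\delta\to0}\ \inf_{h\in\mathcal H}\mathcal J^\delta(h)<-K\theta|\Omega| .
\]
\item There are $g^0,g^1,g^2\in C_c^\infty(\Omega)$ and a Lipschitz function $u_d$, vanishing outside $\Omega$, such that problem \eqref{cost} with
\[
G=(p-1)\big(c_1g^1u^1+c_2g^2u^2-g^0u^0\big)
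\]
satisfies $\limsup_{\delta\to0}m^\delta<m^{loc}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove both parts together. Let $\iota\in(0,1)$, to be fixed at the end. For (1) take $f=(x_1,x_2)$ and $S=\emptyset$. For (2) take the sawtooth functions, with $|S|\leq\iota$. In both cases put
\[
\bar u^l=\xi^l\cdot f,\qquad \bar g^l=-\theta\dv J(\nabla\bar u^l)\in W^{-1,p'}(\Omega).
\]
For (1) take $g^l=\bar g^l=0$. For (2) choose $g^l\in C_c^\infty(\Omega)$ with $\|g^l-\bar g^l\|_{W^{-1,p'}}\leq\iota$, and set $u_d=\bar u^0$. Define
\[
\mathcal E^l(h)=\min_{u\in\bar u^l+X_0}\Big\{B_h(u,u)-p\int_\Omega g^l(u-\bar u^l)\,dx\Big\},
\]
whose minimizer is the state $u^l$, and
\[
\mathcal J^\delta(h)=\mathcal E^0(h)-\sum c_l\mathcal E^l(h)+\gamma B_1(u^0-\bar u^0,u^0-\bar u^0).
\]
Define $\mathcal J^{loc}$ in the same way. In case (1) these are the stated costs. In case (2) we have $\mathcal E^l=-(p-1)\int g^lu^l+p\int g^l\bar u^l$, so they differ from the stated costs by one and the same constant. Below, $C$ is independent of $h$, $\iota$ and $\tau$, and the terms $o(\tau^2)$ are independent of $\iota$.

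\textit{Step 1: the local problem.} Let $h\in\mathcal H$ and $\phi=u^0-\bar u^0$. Then $\|\nabla\phi\|_p\leq C$. Use $\bar u^l+s_l\phi$ as a competitor in $\mathcal E^l$, and replace each $g^l$ by $\bar g^l$. This gives
\[
-\mathcal J^{loc}(h)\leq\int_\Omega\Pi\,dx+C\iota,
\]
where
\begin{align*}
\Pi={}&h\Big(\sum c_l|\nabla\bar u^l+s_l\nabla\phi|^p-|\nabla\bar u^0+\nabla\phi|^p-\gamma_0|\nabla\phi|^p\Big)\\
&-p\theta\Big(\sum c_ls_lJ(\nabla\bar u^l)-J(\nabla\bar u^0)\Big)\cdot\nabla\phi .
\end{align*}
Outside $S$ we have $\nabla\bar u^l=R\xi^l$, with the same $R$ for all $l$. There the second line vanishes by \eqref{key2}, and $\Pi\leq Kh$ by \eqref{key1}. In $S$ the gradients $\nabla\bar u^l$ are bounded, and the strict inequality in \eqref{key2} gives $\Pi\leq C$. Therefore
\begin{equation}\label{step1}
\mathcal J^{loc}(h)\geq-K\theta|\Omega|-C\iota\quad\text{for all }h\in\mathcal H .
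\end{equation}
In case (1) there is no error term. For $h=\theta$ the states are the functions $\bar u^l$, and equality holds.

\textit{Step 2: the nonlocal energies.} By Theorem \ref{TG},
\[
\lim_{\delta\to0}\mathcal E^l(h_\delta)=\min_{u\in\bar u^l+W^{1,p}_0}\int_\Omega\big(W_*(\nabla u)-pg^l(u-\bar u^l)\big)\,dx .
\]
For an upper bound take $u=\bar u^l$. For a lower bound, note that the minimizer has $\|\nabla u\|_p\leq C$. Up to an error $C\iota$, we may therefore replace the integrand by
\[
W_*(\nabla u)-p\theta J(\nabla\bar u^l)\cdot(\nabla u-\nabla\bar u^l).
\]
Outside $S$ this is at least $w(\xi^l)-o(\tau^2)$, by Lemma \ref{Lexp}(2) applied to $R\xi^l$. In $S$ it is at least $-C$. Hence
\begin{equation}\label{step2}
\lim_{\delta\to0}\mathcal E^l(h_\delta)=|\Omega|\,w(\xi^l)+o(\tau^2)+O(\iota).
\end{equation}

\textit{Step 3: the gradient term, for $p>2$.} Let $O_i$ be the finitely many open sets on which $\nabla\bar u^0=R_i\xi^0$, as in \eqref{saw}. Choose $\chi_i\in C_c^\infty(O_i)$ with $0\leq\chi_i\leq1$, equal to $1$ on open sets that cover $\Omega$ up to measure $2\iota$. Put
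\[
v_\delta=\bar u^0+\delta\sum_i\chi_i(x)\,\varphi_{R_i\xi^0}(x_1/\delta+y_\delta).
\]
The function $v_\delta-\bar u^0$ tends uniformly to $0$, and for small $\delta$ its Lipschitz constant is at most $C\tau$. By Lemma \ref{Lexp}(1),
\[
\limsup_{\delta\to0}\Big\{B_{h_\delta}(v_\delta,v_\delta)-p\int_\Omega g^0(v_\delta-\bar u^0)\Big\}\leq|\Omega|\,w(\xi^0)+o(\tau^2)+C\iota .
\]
Let $u^0_\delta$ be the state for $h_\delta$. By \eqref{convex} and the state equation, the expression in braces exceeds $\mathcal E^0(h_\delta)$ by at least $C^{-1}B_1(v_\delta-u^0_\delta,v_\delta-u^0_\delta)$. Using \eqref{step2} and $\tau^p=o(\tau^2)$, we obtain
\[
\limsup_{\delta\to0}B_1(u_\delta^0-\bar u^0,u^0_\delta-\bar u^0)\leq o(\tau^2)+C\iota .
\]

\textit{Step 4: conclusion.} Steps 2 and 3 give
\[
\limsup_{\delta\to0}\mathcal J^\delta(h_\delta)\leq-K\theta|\Omega|-\tfrac p4\theta|\Omega|\Delta\tau^2+o(\tau^2)+C\iota .
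\]
Since $\Delta>0$, we may fix $\tau$, and then $\iota$, so that this is strictly below the right side of \eqref{step1}.
\end{proof}

\begin{remark}
For $p<2$ the cost in part (2) is a sum of two compliances minus a third. One negative weight is thus enough to destroy the convergence that is known for compliance minimization.
\end{remark}

\section{Tracking of states}\label{S6}

In this section $\gamma=0$ and
\begin{equation}\label{track}
G(x,u^0,\dots,u^{L-1})=\sum_{l=0}^{L-1}|u^l-u^l_d(x)| .
\end{equation}
This integrand is nonnegative and uniformly Lipschitz, as in \cite{Munoz}. The next lemma turns a linear bound violated by a nonlocal laminate into a tracking problem with a gap.

\begin{lemma}\label{Ltransfer}
Let $\xi^l,v^l$, $0\leq l<L$, be vectors in the plane, and put $\mathcal L(W)=\sum_l\nabla W(\xi^l)\cdot v^l$. Suppose that, for some $K\geq0$, $K_0\in\R$ and some admissible $\eta,\tau$,
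\[
\mathcal L(W_a)\leq K\av a+K_0\ \text{ for every composite }a,\qquad \mathcal L(W_*)>K\theta+K_0 .
\]
Then there are $L$ sources $g^l\in C_c^\infty(\Omega)$ and targets $u_d^l\in W_0^{1,p}(\Omega)$ for which \eqref{track} gives $m^\delta\to0<m^{loc}$.
\end{lemma}

\begin{proof}
Take sawtooth functions with $|S|$ small, and put
\[
\bar u^l=\xi^l\cdot f,\qquad \bar g^l=-\tfrac1p\dv\nabla W_*(\nabla\bar u^l).
\]
Choose $g^l_j\in C_c^\infty(\Omega)$ converging to $\bar g^l$ in $W^{-1,p'}$. Let $u^l_{d,j}$ be the limit state given by Theorem \ref{TG} for the source $g_j^l$ and zero boundary datum. For each $j$, these sources and targets give $m^\delta\to0$, by using the design $h_\delta$. Since $W_*$ is strictly convex, $u_{d,j}^l\rightharpoonup\bar u^l$ in $W_0^{1,p}$ as $j\to\infty$.

Suppose that $m^{loc}=0$ for every $j$. Then there are $h_j\in\mathcal H$ whose local states for the sources $g_j^l$ converge to $\bar u^l$ in $L^1$, and hence weakly in $W_0^{1,p}$. Extract $\vartheta$ and $W$ as in item (2) of Subsection \ref{S21}. By $\Gamma$-convergence, $\bar u^l$ minimizes $\int_\Omega W(x,\nabla u)-p\langle\bar g^l,u\rangle$ in $W_0^{1,p}$. Testing the Euler equation with $v^l\cdot f$ and summing gives
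\[
\sum_l\int_\Omega\nabla W_*(\nabla\bar u^l)\cdot\nabla(v^l\cdot f)\,dx=\sum_l\int_\Omega\nabla_\xi W(x,\nabla\bar u^l)\cdot\nabla(v^l\cdot f)\,dx .
\]
Both integrands are bounded, independently of $f$. Outside $S$, the summed integrand on the left equals $\mathcal L(W_*)$, by \eqref{saw} and the symmetry of $W_*$. The one on the right is at most $K\vartheta(x)+K_0$ there. This follows from Lemma \ref{Lloc}, since the class of composites is invariant under reflections. Thus
\[
|\Omega|\,\mathcal L(W_*)\leq|\Omega|(K\theta+K_0)+C|S| ,
\]
which is false when $|S|$ is small enough. So $m^{loc}>0$ for some $j$.
\end{proof}

\begin{theorem}\label{Ttrack}
Assume one of the following:
\begin{enumerate}
\item $1<p<2$, and the contrast is arbitrary;
\item $p>2$ and $h_{\max}/h_{\min}<\Lambda$, where $\Lambda>1$ depends on $N$, $p$, $k$ and $\lambda$.
\end{enumerate}
Then there are three sources in $C_c^\infty(\Omega)$ and three targets in $W_0^{1,p}(\Omega)$ for which \eqref{track} gives $m^\delta\to0<m^{loc}$.
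\end{theorem}

\begin{proof}
We have $\nabla W(\xi)\cdot\xi=pW(\xi)$ for $W=W_a$ and $W=W_*$. So the left sides of \eqref{locb} and \eqref{nonb} have the form required in Lemma \ref{Ltransfer}. If $p<2$, apply that lemma with $K_0=0$ and small $\tau$.

If $p>2$, rescale so that $h_{\min}=1$ and $h_{\max}=1+\varepsilon$, and take $\theta\tau=\min(\lambda,1-\lambda)\,\varepsilon$. By Lemma \ref{Lweak}(1), we can take $K_0=C\varepsilon^{\min(p,4)}$. The excess over $K\theta$ in \eqref{nonb} is of exact order $\varepsilon^2$, so it is larger than $K_0$ for small $\varepsilon$.
\end{proof}

In particular, the limits of the nearly optimal nonlocal states are not the states of any $G$-limit of admissible local designs.

\subsection{Case of one source}

Here the shape of the profile is fixed, and it is renormalized by \eqref{norm} as $p$ varies.

\begin{theorem}\label{Tone}
Given $N$, $k$ and $\lambda$, there is $p_0\in(1,2)$ such that for each $p\in(1,p_0)$ there is $\Lambda>1$ with the following property. If $h_{\max}/h_{\min}<\Lambda$, then there are $g\in C_c^\infty(\Omega)$ and $u_d\in W^{1,p}_0(\Omega)$ for which the cost $\int_\Omega|u-u_d|\,dx$ gives $m^\delta\to0<m^{loc}$.
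\end{theorem}

\begin{proof}
We show that $W_*$ violates \eqref{single}. Take $\eta=1$, and put
\[
\psi=s\sqrt{p-1},\qquad \xi(s)=\cos\psi\,\e_1+\sin\psi\,\e_2,\qquad v(s)=-\sin\psi\,\e_1+\cos\psi\,\e_2 .
\]
First fix $s\geq1$ and let $p\to1$. Let $\mu_1$ be the measure normalized for $p=1$. Then
\[
A_1(\xi(s))\to\alpha_1:=\int\frac{\sin|z_1|}{|z|}\,d\mu_1>0 .
\]
The identity $(p-1)\int|P|^{p-2}\omega_1^2\,d\mu=1+\kappa\cos^2\psi$ gives
\[
\frac{A_2(\xi(s))}{p-1}=\frac{\sin^2\psi}{p-1}+\cos^2\psi-\int|P|^{p-2}(\omega_1^2-\mathsf d^2)\,d\mu .
\]
Since $0\leq\omega_1^2-\mathsf d^2\leq\omega_1^4/12$ and $|\omega_1|\leq|P|+\psi$, the last integrand is at most $1+\psi^4|P|^{p-2}$. Moreover, $\psi^4\int|P|^{p-2}d\mu=O(p-1)$. By generalized dominated convergence, the last integral tends to
\[
\alpha_2:=\int\frac{\omega_1^2-\mathsf d^2}{|\omega_1|}\,d\mu_1\in(0,1).
\]
Consequently,
\[
(p-1)\,q(\xi(s))\longrightarrow Q(s):=\frac{\alpha_1^2}{s^2+1-\alpha_2}.
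\]
The logarithmic derivative of $e^sQ(s)$ at $s=1$ is $1-2/(2-\alpha_2)<0$. We can therefore fix $s_*>1$ with $e^{s_*}Q(s_*)<eQ(1)$.

Let $\bar\lambda=\min(\lambda,1-\lambda)$. For $p$ close to $1$, it follows that
\begin{equation}\label{decr}
s\mapsto e^s\Big(\frac p4\bar\lambda^2q(\xi(s))+1\Big)\quad\text{is strictly smaller at $s_*$ than at $1$.}
\end{equation}
Fix such a $p$. Rescale so that $h_{\min}=1$ and $h_{\max}=1+\varepsilon$, and take $\theta\tau=\bar\lambda\varepsilon$. By Lemma \ref{Lexp}, the $C^1$ function
\[
s\mapsto\varepsilon^{-2}e^s\big(\theta-W_*(\xi(s))+\varepsilon^2\big)
\]
converges pointwise to the function in \eqref{decr} as $\varepsilon\to0$. For small $\varepsilon$ it therefore has a negative derivative at some $s\in(1,s_*)$. At that point,
\[
W_*(\xi(s))+\sqrt{p-1}\,\nabla W_*(\xi(s))\cdot v(s)>\theta+\varepsilon^2 .
\]
By \eqref{single}, Lemma \ref{Ltransfer} applies with $L=1$, $\xi^0=\xi(s)$, $v^0=\xi(s)/p+\sqrt{p-1}\,v(s)$, $K=1$ and $K_0=\varepsilon^2$.
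\end{proof}

\begin{remark}
We do not know whether one source can produce a gap for every $p\neq2$. Nor do we know whether, for $p>2$ and large contrast, the gradient term in Theorem \ref{Tmain} can be dropped.
\end{remark}

\end{document}
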